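# Escaping Learning Traps with Vanishingly Small Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

When data depend on beliefs, correctly specified Bayesians can stop learning: they abandon good arms or join wrong herds. We show that an arbitrarily small error in their model can remove such traps. Consider any environment with finitely many states and signals, bounded likelihood ratios and a continuity property, in which behavior is a fixed function of the current belief and agents also see some irrelevant noise. Call two states *separable* if they generate different data at some belief concentrated on the two of them. For every $\varepsilon>0$, we construct a belief-dependent perceived model within $\varepsilon$ of the truth under which the long-run average belief in states separable from the true one is almost surely at most $\varepsilon$. The same model works in every state and from every prior that does not exclude that state. No model can tell inseparable states apart from all priors. We apply the result to myopic experimentation and to herding with bounded signals. In a symmetric two-state herding model with regular signal densities and no cascades in finite time, a small fixed misperception of the signal distribution drives the fraction of mistakes to zero, without added noise.

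## 1 Introduction

### 1.1 Motivation and overview

A central lesson of the theory of learning is that rational agents need not learn. An experimenter may stop pulling the better arm (Rothschild, 1974). A monopolist may settle on a price that reveals nothing about demand (McLennan, 1984). A society may herd on the wrong action (Banerjee, 1992; Bikhchandani, Hirshleifer, and Welch, 1992; Smith and Sørensen, 2000). In each case, beliefs approach a mixed belief at which behavior no longer produces information.

These results assume that agents understand their environment exactly. Frick, Iijima, and Ishii (2023), henceforth FII, show that this assumption can be decisive for the opposite prediction, successful learning. If signals lose their informativeness as agents grow confident, an arbitrarily small misspecification can send beliefs to a state unrelated to the truth. FII study convergence to point masses, and leave open what misspecification does to the mixed beliefs at which learning stops.

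This paper asks which failures of learning survive every sufficiently small misspecification. One might expect most of them to survive. A misperception supplies no new data, and an error that pushes beliefs out of a wrong herd also pushes them out of the same herd when it is right.

Our answer is that, in a broad class of environments, only an elementary failure of identification survives. Section 2 adopts FII's abstract framework, in which a fixed rule maps the current belief into a distribution of signals. States and signals are finite, likelihood ratios are bounded, and signal distributions satisfy a continuity condition. Agents also see a sunspot, that is, public noise unrelated to anything else. Two states are separable if they generate different signal distributions at *some* belief concentrated on the two of them.

Theorem 1 constructs, for each $\varepsilon>0$, a perceived model within $\varepsilon$ of the truth under which the long-run average weight on all states separable from the true one is at most $\varepsilon$. This holds almost surely, in every state and from every prior that gives that state positive probability. Proposition 1 shows that separability cannot be dispensed with, however large the misspecification. Thus, to learn from all priors, a correctly specified Bayesian needs informative data at *every* mixed belief. To learn approximately, a suitably misspecified one needs informative data at *one* belief for each pair of states.

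The perceived model is explicit. Agents underreact when they are torn between two states that make nearly the same predictions. They also read a little meaning into the sunspot, and slightly more when it points to a long shot. The sunspot moves beliefs through regions where there is nothing to learn, without regard to the truth. Underreaction turns regions of weak information into one-way valves, which beliefs cross readily toward the truth and rarely away from it.

Section 4 gives applications. In finite decision problems with unique optimal actions and a common support of outcomes, a slightly misspecified myopic agent acts optimally in all but an $\varepsilon$-fraction of periods. The same holds in herding models with any finite number of states and actions, common preferences, unique optimal actions, and bounded signals that differ across states and produce no ties.

The perceptions in Theorem 1 vary with the current belief, as FII's framework permits. Theorem 2 shows that in a standard symmetric two-state herding model without cascades in finite time, neither this flexibility nor the sunspot is needed. If agents underestimate how often the very strongest private signals occur, in a suitable way and on an arbitrarily small set of signals, the fraction of correct actions converges to one.

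### 1.2 Related literature

Esponda and Pouzo (2016), Bohren and Hauser (2021), Esponda, Pouzo, and Yamamoto (2021), Fudenberg, Lanzani, and Strack (2021), FII, and Dai, Chen, and Qian (2026) develop general tools for misspecified learning with endogenous data. Bohren and Hauser give conditions under which successful learning is robust to small misspecification, and FII give environments in which it is not. We study the robustness of *unsuccessful* learning.

Incomplete learning under correct specification is analyzed in general terms by Easley and Kiefer (1988) and Aghion, Bolton, Harris, and Jullien (1991), and for social learning by Kartik, Lee, Liu, and Rappoport (2024). Kaji, Kandori, and Yamamoto (2026) show that it is pervasive in a regression model with a continuum of states, which lies outside our setting. Known remedies in social learning change preferences or behavior. They introduce rich taste heterogeneity (Goeree, Palfrey, and Rogers, 2006), or agents who act on their own signals alone (Peres, Rácz, Sly, and Stuhl, 2020). In adaptive control, Kumar and Becker (1982) restore long-run optimality by biasing estimates toward parameters with better optimal values. Their method relies on an agent who observes the consequences of her own actions. Our construction makes no use of payoffs and also covers social learning.

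The closest work on beneficial errors is by Bernardo and Welch (2001), who study overconfident agents in a cascade model, and Arieli, Babichenko, Müller, Pourbabaee, and Tamuz (2024). The latter show that, with two states and *unbounded* signals, mildly underestimating others' information makes the expected number of mistakes finite. Correctly specified agents also learn in that setting, though possibly more slowly. In our applications they can be wrong forever. Theorem 2 borrows their device of thinning the perceived tails, together with the analysis of runs developed by Hann-Caruthers, Martynov, and Tamuz (2018) and Rosenberg and Vieille (2019).

Other ingredients also have precedents. Our underreaction is a local form of cursedness (Eyster and Rabin, 2005) and of the updating rule of Epstein, Noor, and Sandroni (2010). The idea that rare challenges reduce a problem with many types to pairwise contests comes from evolutionary models (Fudenberg and Imhof, 2006). The use of small powers of beliefs to build supermartingales follows FII.

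## 2 Model

### 2.1 Setup

There is a set of states $\Omega=\{1,\dots,N\}$, with $N\ge2$, and a finite set of signals $Z$. The true state $\omega$ is fixed. Period $t=0,1,\dots$ begins with a belief $\mu^t\in\Delta(\Omega)$. At belief $\mu$, signal $z$ has probability $p_\mu(z|i)$ in state $i$. The Borel map $\mu\mapsto p_\mu$ summarizes how behavior responds to beliefs, and we hold it fixed throughout. Suppressing $\mu$, write

$$p_i=p_\mu(\cdot|i),\qquad \bar p=\sum_i\mu_ip_i,\qquad d_{ij}(\mu)=\sum_z|p_i(z)-p_j(z)|.$$

Let $\delta_i$ be the point mass on $i$. The *edge* $[i,j]$ is the set of beliefs supported in $\{i,j\}$.

**Definition 1.** States $i$ and $j$ are *separable* if $d_{ij}(\mu)>0$ for some $\mu\in[i,j]$. Let $S(i)$ be the set of states separable from $i$.

**Assumption 1.**

1. There is $K\geq1$ such that $p_\mu(z|i)\le Kp_\mu(z|j)$ for all $\mu,z,i,j$.
2. The map $\mu\mapsto p_\mu$ is continuous on a neighborhood of each point mass.
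3. If $i$ and $j$ are separable but $d_{ij}(\delta_i)=d_{ij}(\delta_j)=0$, then this map is continuous at each point of $[i,j]$.

Parts 2 and 3 hold whenever $p_\mu$ is continuous in $\mu$. The weaker form accommodates an agent who switches among finitely many actions.

In each period, agents also observe a *sunspot* $s$, drawn uniformly from $\Omega$ and independently of everything else. A correctly specified agent ignores it.

A *perceived model* assigns to each $\mu$ and $i$ a distribution $\hat p_\mu(z,s|i)$ on $Z\times\Omega$, Borel in $\mu$, with the same support as the true distribution $p_\mu(z|i)/N$. Agents apply Bayes' rule to the perceived model:

$$\mu_i^{t+1}=\frac{\mu^t_i\,\hat p_{\mu^t}(z_t,s_t|i)}{\sum_j\mu^t_j\,\hat p_{\mu^t}(z_t,s_t|j)}.$$

The model is *$\varepsilon$-misspecified* if

$$\sum_{z,s}\big|\hat p_\mu(z,s|i)-p_\mu(z|i)/N\big|\le\varepsilon\qquad\text{for all }\mu,i.$$

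When the positive true probabilities are bounded away from zero, this also makes all ratios of perceived to true probabilities uniformly close to one.

### 2.2 Successful learning and its limits

**Definition 2.** Learning is *$\varepsilon$-successful* if, for every true state $\omega$ and every prior with $\mu^0_\omega>0$,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mu^t(S(\omega))\le\varepsilon\quad\text{almost surely.}\tag{1}$$

If all distinct states are separable, (1) says that the long-run average belief in the truth is at least $1-\varepsilon$. Like FII's notion of successful learning, the definition ranges over all priors that do not exclude the truth. Unlike theirs, it exempts inseparable states and does not ask for convergence to $\delta_\omega$. Both concessions are necessary.

**Proposition 1.** *Suppose Assumption 1.1 holds. Fix any perceived model and any prior in $[i,j]$.*

1. *If $i$ and $j$ are not separable, the belief process has the same law in both states.*
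2. *Suppose $d_{ij}$ vanishes near $\delta_i$ on $[i,j]$. If $\mu^t\to\delta_i$ with positive probability in state $i$, the same is true in state $j$.*

Under correct specification, separability is far from sufficient for learning. Any belief at which all states in its support generate the same signal distribution is absorbing. If such a belief puts weight on two separable states, (1) fails for all small $\varepsilon$.

## 3 Learning under small misspecification

### 3.1 Main result

**Theorem 1.** *In the model of Section 2, suppose Assumption 1 holds. For every $\varepsilon>0$, there is an $\varepsilon$-misspecified perceived model under which learning is $\varepsilon$-successful. It can be chosen so that:*

1. *At each belief, the perceived predictive distribution of $z$ is $\bar p$.*
2. *$\hat p_\mu$ is continuous in $\mu$ wherever $p_\mu$ is.*
3. *For some $\varepsilon'>0$, (1) continues to hold if the true and perceived probabilities are perturbed by factors in $[e^{-\varepsilon'},e^{\varepsilon'}]$, even in a history-dependent way.*

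The model depends on the environment and on $\varepsilon$, but not on the true state or the prior. By part 1, the agents forecast signals exactly as a correctly specified agent with the same belief would. By part 3, the conclusion does not rest on exact calibration. There, $S(\omega)$ refers to the unperturbed environment.

### 3.2 The perceived model

The construction uses $\varepsilon$ and five further small positive numbers $\kappa,m,\eta,\zeta,\lambda$, chosen in this order. Fix a continuous $\chi:[0,\infty]\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty]$. Positive numbers divided by zero are read as $\infty$.

*Underreaction to weak evidence.* For $i\ne j$, let

$$w_{ij}=(1-m)\,\chi\Big(\frac{d_{ij}}{\varepsilon}\Big)\,\chi\Big(\frac{\kappa}{\min\{\mu_i,\mu_j\}}\Big)\,\chi\Big(\frac{1-\mu_i-\mu_j}{\zeta}\Big),$$

and set

$$\tilde p_i=p_i+\sum_{j\ne i}w_{ij}\,\mu_j\,(p_j-p_i).$$

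When two states share almost all the probability and predict almost the same signals, agents perceive only about a fraction $m$ of the difference between them.

*Inference from noise.* Let

$$g_s=1+\varepsilon\,\mu(S(s))\min\{1,\lambda/\mu_s\},\qquad \pi_s=\frac{1/g_s}{\sum_r1/g_r}.$$

The weight $g_s$ is highest when $s$ is a long shot that is separable from the states currently thought likely. The perceived model is

$$\hat p_\mu(z,s|i)=\pi_s\Big[\tilde p_i(z)+\eta\,g_s\big(\mathbf 1\{s=i\}-\mu_s\big)\bar p(z)\Big].\tag{2}$$

Agents thus regard sunspot $s$ as faint evidence for state $s$.

### 3.3 The martingale argument

The proof is in Appendix A and has three parts.

First, the truth recovers. Apart from small errors, signals do not lower its expected probability. If $g\equiv1$, sunspots leave that expectation unchanged. The extra weight on long shots then gives the truth an inflow of order $\tau\lambda$, where $\tau=\eta\varepsilon/N$, whenever beliefs rest on states separable from it.

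The same inflow benefits a false state $j$ when the truth is in the lead. The second part shows that its challenges fail. The difficult case is a herd, where $d_{\omega j}$ vanishes at both ends of the edge. By continuity, the path from $\delta_\omega$ to $\delta_j$ then passes through an interval where information is weak but nonzero. There, beliefs drift toward the truth at a rate of order $m$, while their variance is of order $m^2$. In FII's terms, underreaction raises the exponent at which the truth $q$-dominates $j$ from $1$ to order $1/m$. This is the valve. Its direction is set by the data, so it works in either state. Because information on the interval was weak to begin with, the misspecification stays small as $m\to0$.

Third, valves are available only near edges, and two false states that rise together might bypass them. We show that such joint challenges contribute only $o(\lambda)$, which is negligible relative to the inflow to the truth.

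These three parts combine into one nonnegative function $V$ with bounded increments such that, at every belief with $\mu_\omega>0$,

$$\mathbb E\big[V(\mu^{t+1})-V(\mu^t)\mid\mu^t=\mu\big]\le\tau\lambda\Big((3N+3)\varepsilon-\frac{\mu(S(\omega))}{K}\Big).\tag{3}$$

Since $V$ cannot decline linearly forever, the time average of $\mu^t(S(\omega))$ must be small.

## 4 Applications

### 4.1 Active learning

An agent repeatedly chooses an action $a$ from a finite set and observes an outcome from a finite set. The outcome has distribution $G_a(\cdot|i)$ in state $i$, with a support that does not depend on $i$. Her payoff is a function of the action and the outcome. Each state $i$ has a unique optimal action $a(i)$. She is myopic and breaks ties by a fixed ordering of actions. The signal $z$ is the action–outcome pair. This includes bandit problems with arbitrarily correlated arms.

**Corollary 1.** *In this setting, for every $\varepsilon>0$ there is an $\varepsilon$-misspecified model under which, in every state $\omega$ and from every prior with $\mu^0_\omega>0$, the lower limiting frequency of $a(\omega)$ is almost surely at least $1-\varepsilon$.*

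We take the agent to perceive correctly the actions she does not choose at her current belief. By part 1 of Theorem 1, her choices then remain myopically optimal under her own model. She never experiments on purpose.

### 4.2 Sequential social learning

#### 4.2.1 Many states and actions

Agents act in sequence after observing earlier actions and sunspots and a conditionally i.i.d. private signal. They share a payoff function over finitely many actions and states, and each state $i$ has a unique optimal action $a(i)$. Private signal distributions differ across states and have bounded likelihood ratios. At every public belief, the agent's optimal action is unique with probability one. Here $\mu^t$ is the public belief and $z_t$ is the action of agent $t$.

**Corollary 2.** *In this setting, for every $\varepsilon>0$ there is an $\varepsilon$-misspecified model under which, in every state $\omega$ and from every prior with $\mu^0_\omega>0$, the lower limiting frequency of $a(\omega)$ is almost surely at least $1-\varepsilon$.*

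Private signals may be arbitrarily weak, and the prior may lie deep inside a wrong cascade. No agent is required to ignore the public history.

#### 4.2.2 A fixed misperception of the signal distribution

Now remove the sunspot. States and actions are $0$ and $1$, and each agent wants to match the state. The private log-likelihood ratio $x$ has support $[-L,L]$. On this interval its densities $f_0,f_1$ are continuous and positive, with $f_1(x)=e^xf_0(x)=f_0(-x)$. Let $F_0,F_1$ be the distribution functions.

At public log-odds $\ell\in(-L,L)$, an agent chooses $1$ if $\ell+x>0$. Under correct specification, this action moves the log-odds to

$$\Phi(\ell)=\ell+\log\frac{1-F_1(-\ell)}{1-F_0(-\ell)}.$$

Assume that cascades do not start in finite time: $\Phi(\ell)<L$ for all $\ell\in(-L,L)$. This holds, for example, if $f_0$ is log-concave (see Smith, Sørensen, and Tian, 2021). Correctly specified agents nevertheless herd on the wrong action with positive probability (Smith and Sørensen, 2000).

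Suppose instead that agents commonly believe the densities to be

$$\hat f_i=\frac{kf_i}{W},\qquad k(x)=\begin{cases}1&\text{if }|x|\le L-r,\\[2pt] (L-|x|)/\sinh(L/2)&\text{if }L-r<|x|\le L,\end{cases}\tag{4}$$

where $W=\int kf_0=\int kf_1$. They interpret their own signals correctly, since $\hat f_1/\hat f_0=e^x$. Their only mistake is to think that nearly maximal signals are rarer than they are. The total variation distance between $\hat f_i$ and $f_i$ is $O(r)$.

**Theorem 2.** *Under the assumptions of this subsection, let agents perceive the densities (4) with $r>0$ sufficiently small. In either state and from any prior log-odds in $(-L,L)$, the fraction of agents who choose correctly converges to one almost surely.*

Every run of identical actions eventually ends. However, incorrect runs have finite expected length and correct runs have infinite expected length, so correct runs occupy almost all of time.

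### 4.3 Discussion

Theorem 1 also bears on how to protect learning against misspecification. In FII's model of costly information acquisition, good news has probability $\gamma(\mu)\omega+\beta$, where the precision $\gamma$ is continuous, vanishes at point masses, and is positive at mixed beliefs. They show that any misperception $\hat\beta\ne\beta$ of the base rate sends beliefs to an extreme state.

Hold $\gamma$ fixed and apply Theorem 1 to the environment with base rate $\hat\beta$ and a sunspot. All distinct states are separable. By part 3, the resulting model keeps the long-run average belief in the truth at or above $1-\varepsilon$ for every true $\beta$ in an interval around $\hat\beta$. FII obtain robustness by adding exogenous information. Here, approximate robustness comes from a small change in how agents interpret what they see.

## 5 Concluding remarks

Under Assumption 1 and in the presence of irrelevant noise, every pair of states that any model could tell apart from all priors can be told apart, approximately and on average, by one nearly correct model. Alongside FII's results, this shows that long-run failure, like long-run success, can depend on agents being exactly right about their environment.

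The theorem shows that helpful small errors exist. It does not say that typical errors help. It concerns long-run averages, which may take very long to emerge, and makes no claim about discounted welfare. It does not cover forward-looking agents whose policies respond to the perceived model, or herding with discrete private signals, where Assumption 1.3 fails. We also leave open whether sunspots can be dispensed with in general.

## Appendix

## A Proofs for Section 3

### A.1 Preliminaries

Since $K$ and $N$ are fixed, it suffices to show, for small $\varepsilon$, that (2) is $5\varepsilon$-misspecified and satisfies (1) and part 3 with the bound $(3N+4)K\varepsilon$. Take $\varepsilon<1$ so small that every positive number of the form $d_{ij}(\delta_j)$ is at least $3\varepsilon$. Lemma 2 will choose $\kappa,m\in(0,1)$. Given these, set

$$\eta=\min\Big\{m,\frac{\varepsilon^2}{10K^2N}\Big\},\qquad \sigma=\frac{\eta^2}{2N},\qquad\tau=\frac{\eta\varepsilon}{N},\qquad\zeta=\frac{\sigma\kappa^4}{256K^2}.$$

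The parameter $\lambda\le\varepsilon/(2KN)$ is chosen last.

For signals with $\bar p(z)>0$, define

$$A_i=\frac{\tilde p_i(z)}{\bar p(z)},\qquad B_i=\eta g_s(\mathbf 1\{s=i\}-\mu_s),\qquad \xi_i=A_i+B_i.$$

Each $\tilde p_i$ is a mixture of the $p_j$, so $A_i\in[1/K,K]$. Also $|B_i|\le2\eta\le1/(2K)$. Hence $\xi_i\in[1/(2K),2K]$. As $\pi_sg_s$ does not depend on $s$, (2) sums to one, and so defines a perceived model. Its distance from the truth is at most

$$\sum_s|\pi_s-1/N|+\sum_{j\neq i}w_{ij}\mu_jd_{ij}+2\eta\le\varepsilon+2\varepsilon+2\varepsilon.$$

The symmetry of $w$ gives $\sum_i\mu_iA_i=1$, and $\sum_i\mu_iB_i=0$. This proves part 1 and shows that next period's belief is

$$\mu_i'=\mu_i\xi_i.$$

Part 2 is immediate from (2).

Fix the true state $\omega$. Expectations are over $(z,s)$ in state $\omega$, given the current belief. Primes denote next-period values, and $DF=\mathbb EF(\mu')-F(\mu)$. The vectors $A$ and $B$ are independent. Since $\mathbb EB_i=\frac\eta N(g_i-\sum_s\mu_sg_s)$,

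$$\tau\mu(S(i))\min\{1,\lambda/\mu_i\}-N\tau\lambda\ \le\ \mathbb EB_i\ \le\ \tau\min\{1,\lambda/\mu_i\}.\tag{5}$$

Write

$$u=\mu_\omega,\quad y=1-u,\quad b=\mu(S(\omega)),\quad h=u(\mathbb EA_\omega-1),\quad H=2-u-u^2,$$

and let $h^+=\max\{h,0\}$. Note that $b\le y$ and $H=y(3-y)\in[2y,3y]$.

### A.2 The truth recovers

**Lemma 1.** *At every belief with $u>0$,*

$$\mathbb E(u'-u)^2\ge\sigma u^2y^2,\tag{6}$$

$$DH\le-h^+-\tfrac58\sigma u^2y^2-\tau b\min\{u,\lambda\}+3N\tau\lambda u,\tag{7}$$

$$D(-\log u)\le\tau\Big(\varepsilon-\frac bK\min\{1,\lambda/u\}\Big).\tag{8}$$

*Proof.* We first show that

$$\mathbb E\log A_\omega\ge-\sigma u^2y^2/8.\tag{9}$$

If all $w_{\omega j}$ vanish, the left side is a Kullback–Leibler divergence and is nonnegative. Otherwise $w:=w_{\omega j}>0$ for some $j$. Then $u,\mu_j>\kappa/2$, and the remaining states have total weight below $2\zeta<\kappa/2$. So $j$ is unique, and

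$$A_\omega=A^*-w\sum_{k\ne\omega,j}\mu_k\frac{p_k-p_\omega}{\bar p},\qquad A^*=(1-w)\frac{p_\omega}{\bar p}+w.$$

By concavity, $\mathbb E\log A^*\ge0$. Both $A_\omega$ and $A^*$ are at least $1/K$, and they differ by at most $2K\zeta$. Their logarithms therefore differ by at most $2K^2\zeta=\sigma(\kappa/2)^4/8$. This proves (9). Since $A_\omega-1\ge\log A_\omega$, it also gives $h\ge-\sigma u^2y^2/8$.

We have $B_\omega\ge\eta y$ if $s=\omega$, and $B_\omega\le0$ otherwise. Thus $\operatorname{Var}B_\omega\ge\frac1N(1-\frac1N)\eta^2y^2\ge\sigma y^2$, and independence gives (6).

Next, $H'-H=-(1+2u)(u'-u)-(u'-u)^2$. By (5),

$$\mathbb E(u'-u)\ge h+\tau b\min\{u,\lambda\}-N\tau\lambda u.$$

Together with (6) and $-(1+2u)h\le-h^++\frac38\sigma u^2y^2$, this yields (7).

Finally, apply $\log(1+x)\ge x-x^2$ to $x=B_\omega/A_\omega\in[-\frac12,\frac12]$. By (5), (9) and independence,

$$\mathbb E\log\xi_\omega\ge\frac{\tau b}{K}\min\{1,\lambda/u\}-KN\tau\lambda-5K^2\eta^2.$$

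Each subtracted term is at most $\varepsilon\tau/2$, which gives (8). ∎

### A.3 Valves

Divide the false states into

$$J=\{j\in S(\omega):d_{\omega j}(\delta_\omega)=0\},\qquad I=\Omega\setminus(J\cup\{\omega\}).$$

**Lemma 2.** *The constants $\kappa,m$ can be chosen, independently of $\omega$, so that the following holds. For each $j\in J$ there are $\beta_j\in(0,1)$ and a Lipschitz function $\varphi_j:[0,1]\to[0,4]$ that vanishes near $0$ and equals $4$ on $[\beta_j,1]$. The set*

$$\Gamma=\{\delta_\omega\}\cup\bigcup_{j\in J}\{\mu\in[\omega,j]:\mu_j\le\beta_j\}$$

*has an open neighborhood $O$ on which, for all sufficiently small $\lambda$,*

$$\sum_{j\in J}D\varphi_j(\mu_j)\le\varepsilon h^++\varepsilon\sigma u^2y^2/8.\tag{10}$$

*Proof.* Let $D^0$ denote the drift when $g$ is replaced by $1$, so that $\mathbb EB_i=0$. We first construct $\varphi_j$ with

$$D^0\varphi_j\le\varepsilon h^+\quad\text{for }\mu\in[\omega,j],\ \mu_j\le\beta_j.\tag{11}$$

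On this edge, $\mu_j=y$.

*Case 1: $d_{\omega j}(\delta_j)=0$.* By Assumption 1.3, $d_{\omega j}$ is continuous along the edge. It vanishes at $y=0$ but not everywhere. So there are $0<\alpha_0<\alpha_1<\beta_j<1$ and $d_*>0$ such that $d_{\omega j}\le\varepsilon$ for $y\le\beta_j$, and $d_{\omega j}\ge d_*$ for $y\in[\alpha_0,\beta_j]$. Let $\varphi_j$ be smooth and nondecreasing, equal to $0$ on $[0,\alpha_1]$ and to $4$ on $[\beta_j,1]$. Require $\kappa\le\min\{\alpha_1/(2K),1-\beta_j\}$.

If $y\le\alpha_1/(2K)$, then $D^0\varphi_j=0$. At the remaining points of the segment, $w_{\omega j}=1-m$, so $A_\omega=1+m(p_\omega/\bar p-1)$. By Cauchy–Schwarz,

$$h=mu\sum_z\frac{(p_\omega(z)-\bar p(z))^2}{\bar p(z)}\ge muy^2d_{\omega j}^2.$$

The increment of $y$ has mean $-h\le0$ and absolute value at most $Km+\eta\le2Km$. Taylor's theorem gives $D^0\varphi_j\le Cm^2$, where $C$ depends only on $K$ and $\varphi_j$.

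If $2Km\le\alpha_1-\alpha_0$, the drift is zero for $y\le\alpha_0$. For $y\in[\alpha_0,\beta_j]$, we have $h\ge m(1-\beta_j)\alpha_0^2d_*^2$. So (11) holds for all small $m$.

*Case 2: $d_{\omega j}(\delta_j)>0$.* Choose $u_1\in(0,1/(4K)]$ such that $p_\mu$ is continuous and $d_{\omega j}\ge2\varepsilon$ on a neighborhood of $\{\mu:1-\mu_j\le2Ku_1\}$. For small $c>0$, let

$$\varphi_j(x)=\min\Big\{4,\ c\log^+\frac{u_1}{1-x}\Big\},\qquad\beta_j=1-u_1e^{-4/c}.$$

If $u>2Ku_1$, the drift is zero. Otherwise $w_{\omega j}=0$ and $\sum_z|p_\omega-\bar p|=yd_{\omega j}\ge\varepsilon$. Hence $h\ge u\varepsilon^2$. By Pinsker's inequality, also $\mathbb E\log\xi_\omega\ge\varepsilon^2/2-4K\eta\ge0$.

For $1-\beta_j\le u\le u_1/(2K)$, it follows that $D^0\varphi_j\le-c\,\mathbb E\log\xi_\omega\le0$. For $u_1/(2K)\le u\le2Ku_1$, we have $D^0\varphi_j\le c\log(2K)\le\varepsilon h$ if $c$ is small. This proves (11) in Case 2.

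There are finitely many pairs $(\omega,j)$, so a common $\kappa$ and $m$ can be chosen.

*Extension to a neighborhood.* Both $D\varphi_j$ and $D^0\varphi_j$ vanish outside a closed set $R_j$, namely $\{\mu_j\ge\alpha_1/(2K)\}$ in Case 1 and $\{1-\mu_j\le2Ku_1\}$ in Case 2. Near a point of $\Gamma$ that lies in no $R_j$, (10) is trivial.

A point $\nu\in\Gamma\cap R_j$ lies in the interior of the edge $[\omega,j]$ and in no other $R_k$. Moreover, $p_\mu$ is continuous at $\nu$. So are $D^0\varphi_j$ and $h$, because signals whose probability tends to zero make vanishing contributions. By (11), the quantity $D^0\varphi_j-\varepsilon h^+-\varepsilon\sigma u^2y^2/8$ is bounded above by a negative constant near $\nu$.

Restoring $g$ changes $\mu_j'$ by at most $\eta\varepsilon\lambda$, so $D\varphi_j-D^0\varphi_j=O(\lambda)$ uniformly. Thus (10) holds near $\nu$ for small $\lambda$. Compactness of $\Gamma$ completes the proof. ∎

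### A.4 Joint challenges are negligible

From now on, all parameters of the perceived model except $\lambda$ are fixed.

**Lemma 3.** *Fix $u_*>0$. There is a continuous $Y\ge0$ on $\Delta(\Omega)$ whose zero set is $\{\delta_\omega\}\cup\bigcup_{j\in J}[\omega,j]$, and there are continuous functions $Y_\lambda\ge Y$ converging uniformly to $Y$ as $\lambda\to0$, such that $DY_\lambda\le o(\lambda)$ uniformly on $\{u\ge u_*\}$.*

*Proof.* For $\gamma\in(0,1)$ and $\theta\in(0,\frac12)$ to be chosen, let

$$Y=\sum_{k\in I}(1+H)\mu_k^\theta+\sum_{j,k\in J,\ j<k}(\mu_j\mu_k)^\theta H^{1-(2-\gamma)\theta}.$$

This has the stated zero set. A summand $F$ that is zero remains zero. Where it is positive, write $F=Ge^{\theta\Psi}$, with

$$(G,\Psi)=(1+H,\ \log\mu_k)\quad\text{or}\quad(G,\Psi)=\big(H,\ \log\mu_j+\log\mu_k-(2-\gamma)\log H\big)$$

for summands of the first and second kind, respectively.

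The ratio $X=G'/G$ lies in $[1/(3K),3K]$, and $|\Psi'-\Psi|$ is bounded in terms of $K$. Let $Q=\mathbb E[X(\Psi'-\Psi)]$. For a constant $C_0$ depending only on $K$,

$$\frac{DF}{F}\le\frac{DG}{G}+\theta Q+C_0\theta^2,\qquad|Q|\le C_0.\tag{12}$$

By (7) and $N\tau\le1$,

$$DG=DH\le-\sigma u^2y^2/2+3\lambda.\tag{13}$$

*Step 1: $Q$ near $\delta_\omega$.* We show that there are $\gamma,c,r,C_1>0$, independent of $\theta$ and $\lambda$, such that for $y\le r$,

$$Q\le-c\ \text{ (first kind)},\qquad Q\le-c+\frac{C_1\lambda}{\min\{\mu_j,\mu_k\}}\ \text{ (second kind)}.\tag{14}$$

Near $\delta_\omega$ all the weights $w_{ij}$ vanish. For the first kind, $X\to1$ as $y\to0$, so it suffices to bound $\mathbb E\log\xi_k$. There are two possibilities.

- If $d_{\omega k}(\delta_\omega)>0$, Pinsker's inequality gives $\lim_{y\to0}\mathbb E\log A_k\le-9\varepsilon^2/2$. Also $\log\xi_k\le\log A_k+2K\eta\le\log A_k+\varepsilon^2$.
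- Otherwise $k\notin S(\omega)$, and $A_k\to1$ in probability. Since $\omega$ belongs to neither $S(k)$ nor $S(\omega)$, both $g_k$ and $g_\omega$ lie in $[1,1+y]$. Thus $B_k\to\eta(\mathbf 1\{s=k\}-\mathbf 1\{s=\omega\})$, and $\mathbb E\log\xi_k\to\frac1N\log(1-\eta^2)<0$.

These estimates are uniform in $\lambda$.

For the second kind, $\Psi'-\Psi=\log(\xi_j/X)+\log(\xi_k/X)+\gamma\log X$. The inequality $\log x\le2(\sqrt x-1)$ gives

$$X\log(\xi/X)\le\xi-X-(\sqrt\xi-\sqrt X)^2.$$

Moreover,

$$(\sqrt{\xi_j}-\sqrt X)^2+(\sqrt{\xi_k}-\sqrt X)^2\ge\tfrac12(\sqrt{\xi_j}-\sqrt{\xi_k})^2\ge\frac{(\xi_j-\xi_k)^2}{16K},$$

and $\mathbb E(\xi_j-\xi_k)^2\ge\operatorname{Var}(B_j-B_k)\ge2\eta^2/N$. Therefore

$$Q\le\mathbb E[\xi_j+\xi_k-2X]-\frac{\eta^2}{8KN}+3K\gamma\log(3K).$$

Since $|p_\omega/\bar p-1|\le Ky$, we have $|\mathbb EA_i-1|\le Ky$ for every $i$. By (5),

$$1-Ky-\lambda\le\mathbb E\xi_i\le1+Ky+\lambda/\mu_i.$$

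Finally, $X=\sum_{i\ne\omega}(\mu_i/y)\xi_i+O(y)$. Hence $\mathbb E[\xi_j+\xi_k-2X]\le O(y)+4\lambda/\min\{\mu_j,\mu_k\}$. Taking $\gamma$ and $r$ small proves (14).

*Step 2: choice of $\theta$.* On $\{u\ge u_*,\,y\ge r\}$, (13) gives $DG/G\le-\sigma u_*^2r^2/12$ for small $\lambda$. Fix $\theta$ so small that $2C_0\theta\le\sigma u_*^2r^2/12$ and $C_0\theta\le c/2$. By (12), $DF\le0$ on this set. Below, $C$ denotes constants independent of $\mu$ and $\lambda$.

On $\{y\le r\}$, a summand of the first kind has $DF/F\le3\lambda-c\theta/2\le0$ for small $\lambda$. A summand of the second kind has

$$\frac{DF}{F}\le-\frac{c\theta}2+\frac{C\lambda}{\min\{\mu_j,\mu_k\}}.$$

Its drift can thus be positive only if $\min\{\mu_j,\mu_k\}\le C\lambda$. In that case, as $\max\{\mu_j,\mu_k\}\le H$ and $F'/F$ is bounded,

$$DF\le CF\le C\lambda^\theta H^\rho,\qquad\rho:=1-(1-\gamma)\theta\in(0,1).$$

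Hence $DY\le C\lambda^\theta H^\rho$ throughout $\{u\ge u_*\}$.

*Step 3: a correction term.* Let $H>0$, $u\ge u_*$ and $X=H'/H$. On the range of $X$, strict concavity gives $X^\rho\le1+\rho(X-1)-c_1(X-1)^2$ for some $c_1>0$. By (13), $\mathbb EX-1\le3\lambda/H$. By (6) and $|H'-H|\ge|u'-u|$, we have $\mathbb E(X-1)^2\ge\sigma u_*^2/9$. So for some $c_2>0$,

$$D(H^\rho)\le H^\rho(3\lambda/H-2c_2).$$

This is at most $-c_2H^\rho$ if $H\ge3\lambda/c_2$. For smaller $H$, both $H^\rho$ and $(H')^\rho$ are $O(\lambda^\rho)$. In all cases, including $H=0$,

$$D(H^\rho)\le-c_2H^\rho+C\lambda^\rho.$$

Set $Y_\lambda=Y+C_2\lambda^\theta H^\rho$, with $C_2$ large enough to cancel the bound from Step 2. Then $DY_\lambda\le C\lambda^{\theta+\rho}=C\lambda^{1+\gamma\theta}=o(\lambda)$. ∎

### A.5 Proof of Theorem 1

Shrink $O$ in Lemma 2 so that $u\ge u_*>0$ on $O$, and apply Lemma 3. Define

$$U=\varepsilon H+\sum_{j\in J}\varphi_j(\mu_j)+MY_\lambda,\qquad V=\min\{U,1+H\}-\lambda\log u.$$

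A zero of $Y$ at which $\sum_j\varphi_j\le3$ belongs to $\Gamma$. So $Y$ is bounded away from zero on the compact set $\{\mu\notin O:\sum_j\varphi_j\le3\}$. Fix $M$, independently of $\lambda$, such that $U>3$ outside $O$. There is also $r_0>0$ such that $U<1$ whenever $y<r_0$ and $\lambda$ is small.

We verify (3) for small $\lambda$. The drift of a minimum is at most the drift of the function that currently attains it.

*Suppose $U\le1+H$.* Since $1+H\le3$, we have $\mu\in O$. By (7), (8), (10) and Lemma 3,

$$DV\le-\varepsilon\sigma u_*^2y^2/2+(3N+1)\varepsilon\tau\lambda+o(\lambda).$$

Completing the square shows that the first term is at most $-\tau\lambda y/K+O(\lambda^2)$. Since $b\le y$, (3) follows.

*Suppose $U>1+H$.* Then $y\ge r_0$. By (7) and (8),

$$DV\le\big(3N\tau\lambda u-\sigma r_0^2u^2/2\big)-\tau b\Big(\min\{u,\lambda\}+\frac\lambda K\min\{1,\lambda/u\}\Big)+\varepsilon\tau\lambda.$$

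The first bracket is at most $O(\lambda^2)$, uniformly in $u$. The second is at least $\lambda/K$. Again (3) follows.

Fix $\lambda$ small enough for all $N$ true states. If $\mu^0_\omega>0$, then $V(\mu^t)$ is finite and nonnegative and has bounded increments. The strong law for martingales gives

$$V(\mu^T)-V(\mu^0)-\sum_{t<T}DV(\mu^t)=o(T)\quad\text{almost surely.}$$

Hence $\liminf_T\frac1T\sum_{t<T}DV(\mu^t)\ge0$. By (3),

$$\limsup_T\frac1T\sum_{t<T}\mu^t(S(\omega))\le(3N+3)K\varepsilon.$$

For part 3, a perturbation by factors in $[e^{-\varepsilon'},e^{\varepsilon'}]$ multiplies each $\mu_i'$ by a factor in $[e^{-2\varepsilon'},e^{2\varepsilon'}]$. The function $\min\{U,1+H\}$ is uniformly continuous, $\log u'$ changes by at most $2\varepsilon'$, and the increments of $V$ remain bounded. For small $\varepsilon'$, the conditional drift of $V$ therefore changes by at most $\varepsilon\tau\lambda$ after every history. The same argument then gives the bound $(3N+4)K\varepsilon$. ∎

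## B Proofs for Sections 2 and 4

### B.1 Proof of Proposition 1

Beliefs remain in $[i,j]$. In part 1, their transition probabilities on this edge are the same in both states.

In part 2, there is $T$ such that, with positive probability in state $i$, beliefs converge to $\delta_i$ and $d_{ij}(\mu^t)=0$ for all $t\ge T$. The probability of this event in state $j$ is at least $K^{-T}$ times its probability in state $i$. ∎

### B.2 Proofs of Corollaries 1 and 2

Let $v(a,i)$ be the expected payoff from action $a$ in state $i$. In each setting, we verify Assumption 1 and show that inseparable states have the same optimal action.

*Active learning.* Common support gives Assumption 1.1. The action is constant near each point mass, which gives Assumption 1.2. If $d_{ij}(\delta_i)=d_{ij}(\delta_j)=0$, then

$$v(a(i),i)=v(a(i),j)\le v(a(j),j)=v(a(j),i),$$

so $a(i)=a(j)$. This action is then chosen on the whole edge, so $i$ and $j$ are inseparable. Thus Assumption 1.3 is vacuous, and inseparable states share an optimal action.

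*Social learning.* Bounded private likelihood ratios give Assumption 1.1. Since ties have probability zero, dominated convergence makes $p_\mu$ continuous in $\mu$.

Suppose $a(i)\ne a(j)$. The convex, piecewise linear function $\mu\mapsto\max_a\sum_k\mu_kv(a,k)$ then has a kink at some interior point $\nu$ of $[i,j]$. At a kink, any informative signal has strictly positive value. If $d_{ij}(\nu)$ were zero, the agent's action would be independent of the state and her signal would have no value. So $i$ and $j$ are separable.

In both settings, $a(\omega)$ is therefore uniquely optimal in every state outside $S(\omega)$. Hence there is $c\in(0,1)$ such that $a(\omega)$ is chosen whenever $\mu(S(\omega))\le c$. Under social learning, this uses the bound on private likelihood ratios. Apply Theorem 1 with tolerance $c\varepsilon$. ∎

### B.3 Proof of Theorem 2

Let $\hat\Phi$ be the analogue of $\Phi$ under (4). Then

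$$e^{\hat\Phi(\ell)}=\hat{\mathbb E}_0\big[e^{\ell+x}\mid x>-\ell\big],\tag{15}$$

where the expectation uses $\hat f_0$. By symmetry, action $0$ moves $\ell$ to $-\hat\Phi(-\ell)$. On $(-L,L)$, the function $\hat\Phi$ is continuous and exceeds $\max\{\ell,0\}$. Take $r<\min\{L,\sinh(L/2)\}$, so that $k\le1$ and $W\le1$. Note that $W\to1$ as $r\to0$.

*Step 1: beliefs remain in $(-L,L)$.* For $\ell\le0$, (15) gives $\hat\Phi(\ell)<\ell+L$. With continuity, this implies $\bar\ell:=\sup_{-L<\ell\le0}\hat\Phi(\ell)<L$.

For $0<\ell\le L-r$, the weight $k$ is nonincreasing on $[-\ell,L]$. Reweighting by $k$ therefore lowers the conditional expectation in (15), so $\hat\Phi(\ell)\le\Phi(\ell)<L$.

For $\ell=L-y$ with $0<y<r$, we have $\hat\Phi(\ell)-\ell\le-\log(1-\hat F_0(-L+y))\le Cy^2$, with $C$ independent of small $r$. This is less than $y$ when $r$ is small.

*Step 2: lengths of runs.* Since $f_1(-L)=e^{-L}f_0(-L)$, as $y\to0$ we have

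$$\hat\Phi(L-y)-(L-y)=\Lambda y^2+o(y^2),\qquad\Lambda=\frac{f_0(-L)-f_1(-L)}{2W\sinh(L/2)}=\frac{e^{-L/2}f_0(-L)}{W}.$$

Consider a run of action $1$ that follows an action $0$. After the first action of the run, the log-odds lie in $[0,\bar\ell]$. Let $L-y_n$ be the log-odds after $n$ actions of the run. Then $y_n$ decreases to zero and $1/y_{n+1}-1/y_n\to\Lambda$. Thus $ny_n\to1/\Lambda$. The convergence is uniform over starting points in $[0,\bar\ell]$: by compactness, $y_n$ falls below any given positive level within a bounded number of steps, and is bounded away from zero when it first does so.

In state $i$, the next agent ends the run with probability

$$F_i(-L+y_n)=\frac{q_i+o(1)}{n},\qquad q_1=We^{-L/2},\quad q_0=We^{L/2}.$$

This probability never exceeds $F_i(0)<1$. So the run lasts more than $n$ periods with probability $n^{-q_i+o(1)}$, uniformly over starting points. For small $r$, we have $0<q_1<1<q_0$. The same calculation shows that the initial run is almost surely finite.

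*Step 3: frequencies.* By symmetry, in either state, correct runs have tail exponent $q_1$ and incorrect runs have tail exponent $q_0$. Disregard the initial run. Conditional on the past, the length of each correct run stochastically dominates a fixed variable with infinite mean. The length of each incorrect run is dominated by a fixed variable with finite mean.

Couple the run lengths with i.i.d. copies of these variables and apply the strong law. Almost surely, the first $n+1$ incorrect runs have total length $O(n)$, while the total length of the first $n$ correct runs, divided by $n$, tends to infinity. Since runs alternate, the fraction of incorrect actions converges to zero. ∎
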